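# A Counting Proof of the $(1-1/e)$-Approximation for Sums of Weighted Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a sum of weighted rank functions of matroids, given by non-negative weights and membership oracles, and let $(N,\mathcal I)$ be a further matroid, also given by a membership oracle. Calinescu, Chekuri, Pál and Vondrák showed that $\max_{S\in\mathcal I}f(S)$ has a polynomial time $(1-1/e)$-approximation. We give a short proof that uses only basic matroid theory and Hall's theorem. It needs no probability, continuous extension, linear program or rounding. The algorithm is deterministic, and there is no $\epsilon$ in the ratio. Our main tools are the local search of Filmus and Ward for maximum coverage and a counting lemma on partitions into independent sets. The argument uses the individual summands of $f$, so it does not extend to arbitrary monotone submodular functions.

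## 1 Introduction

We consider the following problem. A matroid on a ground set $N$ of $n$ elements, together with weights $w:N\to\mathcal R^+$, defines the *weighted rank function* $g(S)=\max\{w(I): I\subseteq S,\ I\text{ independent}\}$. Given a sum $f$ of such functions and another matroid $\mathcal M=(N,\mathcal I)$, we want to approximate $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. The function $f$ is monotone and submodular, so the greedy algorithm gives a $1/2$-approximation [9]. Maximum coverage is a special case, so no constant ratio above $1-1/e$ is possible unless $P=NP$ [6]. The following approaches reach this threshold or come arbitrarily close to it.

**Relaxation and rounding:** The original proof of Calinescu *et al.* [4] solves a linear program over matroid polytopes by the ellipsoid method. It compares the optimum with the expected value of $f$ on a random set by means of Poisson clocks and a differential inequality. It then applies pipage rounding [1], guided by samples. The continuous greedy algorithm [13, 5] replaces the linear program and handles all monotone submodular functions.

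**Local search:** Filmus and Ward [7] gave an elementary algorithm for coverage functions. It is a local search on a potential that rewards covering a point several times. Their extension to all monotone submodular functions [8] averages $f$ over random subsets of the current solution and estimates this average by sampling. Buchbinder and Feldman [3] split the solution into parts and evaluate $f$ on all unions of parts. This gives $1-1/e-\epsilon$ deterministically, in time exponential in $1/\epsilon$.

**Poisson swaps:** Ganz Rozenman, Kulik, Schwartz and Singh [10] recently gave a simple process that achieves $(1-\epsilon)(1-1/e)$ in expectation for all monotone submodular functions. It swaps elements at the events of a non-homogeneous Poisson process. The swaps are chosen using the gradient of the multilinear extension, which has to be estimated when only $f$ is available.

Beyond coverage, each of these proofs works with an average of $f$ over exponentially many sets, and must both analyze that average and approximate or enumerate it. We show that for sums of weighted rank functions no such average is needed. The result is the main theorem of [4], now with a deterministic algorithm.

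**Theorem 1.** *Let $f=\sum_{i=1}^m g_i$, where $g_i$ is the weighted rank function of a matroid $\mathcal M_i$ on $N$ with weights $w_i:N\to\mathcal R^+$, and let $\mathcal M=(N,\mathcal I)$ be a matroid. Given the weights and membership oracles for $\mathcal M_1,\dots,\mathcal M_m$ and $\mathcal M$, a deterministic polynomial time algorithm finds $S\in\mathcal I$ with $f(S)\ge(1-1/e)\mathrm{OPT}$.*

The idea is to replace the number of times a point is covered by a stack of independent sets. Fix $k\ge1$ and define

$$\delta_{k+1}=\frac1k,\qquad \delta_j=\frac{1+\delta_{j+1}}{j}\quad(j=k,\dots,1).\tag{1}$$

Let $A$ be a set of $k$ elements in a matroid. A *layering* of $A$ is a partition of its non-loops into independent sets $L_1,\dots,L_{k+1}$, which may be empty. Its *score* is $\sum_j\delta_j|L_j|$. It is *settled* if $L_s$ spans $L_j$ whenever $s<j$. In a settled layering the non-empty layers come first, so $L_{k+1}=\emptyset$. Given a settled layering, we put a price on inserting or deleting a non-loop:

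- For any $o$, let $\mathrm{gain}(o)=\delta_u$, where $u$ is the first index such that $L_u$ does not span $o$.
- For $a\in L_s$, let $\mathrm{loss}(a)=\delta_d$, where $d$ is the last index such that $L_s-a$ does not span $L_d$. Note that $d\ge s$.

Loops have gain and loss $0$. The theorem rests on the following inequality.

**Lemma 1.** *Let $A$ be a set of $k$ elements with a settled layering, in a matroid with rank function $r$. For every set $O$,*

$$\sum_{o\in O}\mathrm{gain}(o)-\sum_{a\in A}\mathrm{loss}(a)\ \ge\ \delta_1\,r(O)-(1+\delta_1)\,r(A).$$

The closest earlier work is [7]. For matroids of rank one, the score is the coverage potential of Filmus and Ward, and (1) is their recurrence up to scaling and the boundary value. We also follow them in guessing one element to remove the last error term. Keeping a partition as part of the search state appears in [3], and successive maximal independent sets are familiar from sparse connectivity certificates [11]. What we add is a separate layering for each summand, the swap rule of Lemma 2, and Lemma 1.

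### 1.1 Preliminaries

We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$. An independent set $I$ *spans* $x$ if $x\in I$ or $I+x$ is dependent, and it spans a set if it spans each member. A *loop* is an element spanned by $\emptyset$. An independent set spanned by $I$ has at most $|I|$ elements. See [12] for these notions, and for fundamental circuits, contraction and the greedy algorithm. Since $f$ is monotone, some base of $\mathcal M$ is optimal.

**Proposition 1.** *If $I,J$ are independent and $I$ spans $J$, then there are at least $|J|$ elements $a\in I$ such that $I-a$ does not span $J$.*

*Proof.* For $b\in J$, let $C_b=\{b\}$ if $b\in I$. Otherwise let $C_b$ be the unique circuit in $I+b$, with $b$ removed. Then $I-a$ fails to span $b$ exactly when $a\in C_b$. The set $\bigcup_b C_b\subseteq I$ spans $J$, so it has at least $|J|$ elements. ∎

**Proposition 2** (Brualdi [2]). *For bases $A,O$ of a matroid, there is a bijection $\pi:A\to O$ such that $A-a+\pi(a)$ is a base for every $a\in A$.*

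*Proof.* Join $a\in A$ to $o\in O$ if $A-a$ does not span $o$. Proposition 1, applied to each $J\subseteq O$, is Hall's condition for a perfect matching. ∎

**Proposition 3.** *We have $\delta_1\ge\dots\ge\delta_{k+1}>0$ and $1+\delta_1>e$.*

*Proof.* Clearly $\delta_k\ge\delta_{k+1}>0$, and by (1), $\delta_j\ge\delta_{j+1}$ implies $\delta_{j-1}\ge\delta_j$. Unrolling (1) gives $1+\delta_1=\sum_{j=0}^k\frac1{j!}+\frac1{k\cdot k!}$. This exceeds $e$ because $\sum_{j>k}\frac1{j!}<\frac1{k!}\sum_{t\ge1}(k+1)^{-t}=\frac1{k\cdot k!}$. ∎

## 2 Local Search Framework

In this section $f=\sum_i\lambda_ir_i$, where $\lambda_i\ge0$ and $r_i$ is the ordinary rank function of a matroid $\mathcal M_i$. Section 4 reduces the weighted case to this one. Let $k\ge1$ be the rank of $\mathcal M$. The algorithm maintains a base $A$ of $\mathcal M$ and a layering of $A$ in each $\mathcal M_i$, using two operations.

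**Settling:** While some element of a layer is not spanned by an earlier layer, move it to that earlier layer. After at most $k^2$ moves the layering is settled. By Proposition 3, the score does not decrease.

**Swapping:** The prices defined above are exactly what a swap earns and costs.

**Lemma 2.** *Given a settled layering of $A$, an element $a\in A$ and an element $o\notin A-a$, we can find in polynomial time a layering of $A-a+o$ whose score is the old score plus $\mathrm{gain}(o)-\mathrm{loss}(a)$.*

*Proof.* Deleting or inserting a loop requires no change. For non-loops, let $s,d,u$ be as in the definitions of loss and gain.

Delete $a$ from $L_s$. If $d>s$, choose $b\in L_d$ not spanned by $L_s-a$ and move it to layer $s$. In either case layer $d$ shrinks by one and the other layers keep their sizes, so the score drops by $\delta_d$.

Because $L_s$ spans $L_d$, every new layer is spanned by the old layer with the same index. Hence layer $u$ still does not span $o$. Insert $o$ there, which raises the score by $\delta_u$. ∎

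Write $\mathrm{gain}_i$ and $\mathrm{loss}_i$ for the prices in $\mathcal M_i$. The algorithm allows $o=a$, and it makes the best swap even when that swap has negative value.

> Algorithm **LayerSearch**($T$):
>
> 1. Let $A$ be any base of $\mathcal M$. In each $\mathcal M_i$, put the non-loops of $A$ in separate layers.
> 2. Repeat $T$ times:
>    - Settle every layering.
>    - Among all $a\in A$, $o\in N$ such that $A-a+o$ is a base of $\mathcal M$, choose a pair maximizing $\sum_i\lambda_i(\mathrm{gain}_i(o)-\mathrm{loss}_i(a))$.
>    - Set $A\leftarrow A-a+o$ and update every layering by Lemma 2.
> 3. Output the base with the largest value of $f$ among those visited.

Testing whether an independent set spans an element takes one oracle call, and the $\delta_j$ are rationals with $O(k\log k)$ bits. So each iteration takes polynomial time.

**Lemma 3.** *For $T\ge k^2$, the output of LayerSearch($T$) has value at least $(1-1/e)(1-k^2/T)\,\mathrm{OPT}$.*

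*Proof.* Let $v$ be the value of the output and let $O$ be an optimal base. Let $\Phi$ be the sum over $i$ of $\lambda_i$ times the score in $\mathcal M_i$. Only non-loops contribute to a score, and each $\{a\}\subseteq A$ is feasible. Therefore, at all times,

$$0\le\Phi\le\delta_1\sum_{a\in A}f(\{a\})\le k\,\delta_1\mathrm{OPT}.$$

Consider one iteration, after settling. The $k$ pairs $(a,\pi(a))$ of Proposition 2 are all candidates. By Lemma 1, their values add up to

$$\sum_i\lambda_i\Big(\sum_{o\in O}\mathrm{gain}_i(o)-\sum_{a\in A}\mathrm{loss}_i(a)\Big)\ \ge\ \delta_1f(O)-(1+\delta_1)f(A)\ \ge\ \delta_1\mathrm{OPT}-(1+\delta_1)v.$$

The chosen pair is at least as good as their average, and by Lemma 2 its value is the change in $\Phi$. Settling never decreases $\Phi$, so summing over the iterations gives

$$\frac Tk\big(\delta_1\mathrm{OPT}-(1+\delta_1)v\big)\le k\,\delta_1\mathrm{OPT}.$$

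Thus $v\ge\frac{\delta_1}{1+\delta_1}(1-k^2/T)\,\mathrm{OPT}$. By Proposition 3, $\frac{\delta_1}{1+\delta_1}>1-1/e$. ∎

## 3 Gains and losses in one matroid

It helps to look first at a matroid of rank one in which $A$ has $h\ge1$ non-loops, one per layer. Each of them has loss $\delta_h$, and any non-loop has gain $\delta_{h+1}$. If $O$ is a single non-loop, Lemma 1 reads $\delta_{h+1}-h\delta_h\ge-1$, which holds with equality by (1). In general we count one layer at a time.

*Proof of Lemma 1.* For $1\le j\le k$, let $\ell_j=|L_j|$ and $c_j=\delta_j-\delta_{j+1}\ge0$, and set $c_0=0$. Since $L_1$ spans $A$, we have $\ell_1=r(A)$.

**Gains.** For a non-loop $o$, every layer before $L_u$ spans $o$. Hence

$$\mathrm{gain}(o)=\delta_1-\sum_{j<u}c_j\ \ge\ \delta_1-\sum_{j:\ L_j\text{ spans }o}c_j .$$

Sum this over an independent subset of $O$ of size $r(O)$. At most $\ell_j$ of its elements are spanned by $L_j$, and the other elements of $O$ have non-negative gain. So

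$$\sum_{o\in O}\mathrm{gain}(o)\ \ge\ \delta_1r(O)-\sum_{j=1}^kc_j\ell_j.\tag{2}$$

**Losses.** For $a\in L_s$, every layer that $L_s-a$ fails to span has index at most $d$. Hence

$$\mathrm{loss}(a)=\delta_s-\sum_{s<j\le d}c_{j-1}\ \le\ \delta_s-\sum_{j>s:\ L_s-a\text{ does not span }L_j}c_{j-1}.$$

Sum this over all non-loops $a\in A$. By Proposition 1, each of the $j-1$ layers before $L_j$ contains at least $\ell_j$ elements for which the term with index $j$ is subtracted. So

$$\sum_{a\in A}\mathrm{loss}(a)\ \le\ \sum_{j=1}^k\big(\delta_j-(j-1)c_{j-1}\big)\ell_j.\tag{3}$$

**Cancellation.** Subtract (3) from (2). On the right, the coefficient of $-\ell_j$ is $c_j+\delta_j-(j-1)c_{j-1}$. For $j\ge2$, by (1), it equals

$$(j\delta_j-\delta_{j+1})-\big((j-1)\delta_{j-1}-\delta_j\big)=1-1=0.$$

For $j=1$ it equals $(\delta_1-\delta_2)+\delta_1=1+\delta_1$. What remains is $\delta_1r(O)-(1+\delta_1)r(A)$. ∎

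## 4 Sums of weighted rank functions

Two standard steps complete the proof of Theorem 1.

**Removing the weights:** Let $g$ be the weighted rank function of a matroid with rank function $r$ and weights $w$. Let $\theta_1<\dots<\theta_h$ be the distinct positive weights, and let $\theta_0=0$. The function $r^t(S)=r(\{x\in S:w(x)\ge\theta_t\})$ is the rank function of the matroid obtained by turning all elements lighter than $\theta_t$ into loops. The greedy algorithm finds a maximum weight independent subset of $S$, and this subset has exactly $r^t(S)$ elements of weight at least $\theta_t$. Therefore

$$g(S)=\sum_{t=1}^h(\theta_t-\theta_{t-1})\,r^t(S).$$

So we may write $f=\sum_i\lambda_ir_i$ as in Section 2, with at most $mn$ terms and a membership oracle for each.

**Guessing one element:** If $\mathcal M$ has rank at most $1$, try all feasible sets. Otherwise consider each non-loop $x$ of $\mathcal M$ in turn. On $N-x$ define

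$$f_x(S)=f(S+x)-f(\{x\})=\sum_i\lambda_i\big(r_i(S+x)-r_i(\{x\})\big).$$

The bracketed terms are the rank functions of the matroids obtained by contracting $x$, and their oracles follow from the given ones. Run LayerSearch($3n^3$) on $f_x$ and $\mathcal M/x$ to obtain a base $A_x$. Return the best of the sets $A_x+x$, all of which belong to $\mathcal I$. This is deterministic and takes polynomial time.

Let $O$ be an optimal base. Since $f(O)\le\sum_{x\in O}f(\{x\})$, some $x\in O$ has $f(\{x\})\ge\mathrm{OPT}/n$. For this $x$, the set $O-x$ is a base of $\mathcal M/x$ with $f_x(O-x)=\mathrm{OPT}-f(\{x\})$. The ratio in Lemma 3 is at least $1-\frac1e-\frac1{3n}\ge1-\frac1e(1+\frac1n)$. Hence

$$\mathrm{OPT}-f(A_x+x)=f_x(O-x)-f_x(A_x)\le\frac1e\Big(1+\frac1n\Big)\Big(1-\frac1n\Big)\mathrm{OPT}\le\frac{\mathrm{OPT}}e .$$

This proves Theorem 1. ∎

## 5 Conclusions

For sums of weighted rank functions, the ratio $1-1/e$ follows from two counts, (2) and (3), and the recurrence that makes them cancel. The algorithm needs access to the individual matroids, as the theorem of [4] allows. The algorithms of [5, 8, 3, 10] are more general in that they need only a value oracle for $f$. We do not know whether layerings have an analogue in that setting.
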